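# Minimax Regret of Network Slice Requirement Decomposition under Capacity-Dependent Admission

Claude

*Autonomous unpublished manuscript*

**Abstract.** In hierarchical network slicing, an end-to-end controller splits each network slice request (NSR) into domain-level requirements. The request is admitted if the resulting demands fit in the remaining capacity. Kobayashi et al. call the task of learning these splits the NSR decomposition problem (NSR-DP), and they prove regret bounds for a relaxation in which admission ignores the remaining capacity. We remove this relaxation and compete with the best dynamic policy.

Suppose that there are $J$ resources and that on-path demands vary by a factor of at most $a$, and let $\chi=(a+\sqrt{a^2+4})/2$. Our policy has regret $\widetilde O(aJ\chi^{J+1}\bar\gamma_T^{1/3}T^{2/3})$ over $T$ rounds, where $\bar\gamma_T$ is the total information gain of the kernel models. Lower bounds show that both the exponent $2/3$ and the base $\chi$ are optimal. For Matérn-$\nu$ kernels on a $d$-dimensional decomposition space, the minimax exponent is $(2\nu+d)/(3\nu+d)$. For the relaxation itself, we improve regret and violation from order $\gamma_T\sqrt T$ to $\sqrt{\bar\gamma_TT}$, with no Slater condition and no proxy gap.

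## I. Introduction

### A. Background

A network slice uses resources in the access, transport, and core domains. The end-to-end (E2E) controller decides how a request's latency and reliability targets are divided among these domains. Each domain then computes its own resource demand and checks that demand against the capacity it has left. If all checks pass, the slice earns revenue and keeps its resources.

**NSR-DP:** Kobayashi, Suzuki, Kawahara, and Kobayashi [1] formulate the choice of decompositions as a constrained contextual kernel bandit problem and propose the CCKB algorithm. With prices in $[0,1]$ and a common bound $\gamma_T$ on the information gains, their Theorem 1 and Corollary 1 give

$$
\mathrm{Reg}^{\rm rel}(T)\le\widetilde O\big((\rho J+\gamma_T)\sqrt T\big)+T\Delta_{\rm prx},\qquad
\mathrm{Vio}^{\rm rel}_j(T)=\widetilde O\big((\rho^{-1}+J/\underline v)\,\gamma_T\sqrt T\big).\tag{1}
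$$

Here $\rho$ is a dual cap and $\Delta_{\rm prx}$ is the per-round loss caused by a conservative proxy. The violation bound requires Slater's condition, a cap at least twice the norm of an optimal multiplier, and a decomposition of net value at least $\underline v>0$ for almost every request.

### B. Research Objective and Challenges

The guarantee (1) has three limitations.

- *(L1) Stationary responses.* It assumes that admission does not depend on the remaining capacity.
- *(L2) Static benchmark.* Its benchmark can be smaller than the true optimum by $\Omega(T)$ (Example 1), and it need not be feasible.
- *(L3) Rate and conditions.* For Matérn-$\nu$ kernels in dimension $d\ge2\nu$, which include those used in [1], $\gamma_T\sqrt T$ is at least linear. The proxy gap and the conditions above are further costs.

**Research Objective:** We seek the best achievable regret against the optimal dynamic policy in the system that performs the capacity check. Guarantees for state-dependent responses are left open in [1], as is the removal of the net-value condition.

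**Challenges:** The controller chooses a decomposition, but it may have no way to refuse a request. It can therefore be optimal to exhaust one resource so that cheap requests stop consuming another. This makes the planning problem nonconvex. Moreover, an error in the depletion time of one resource shifts the depletion times of others.

### C. Our Proposal

We plan over the times at which resources run out, and we bound how errors in those times propagate. Our contributions are the following.

- **Guarantee for the Original NSR-DP:** Theorem 1 bounds the regret against the optimal dynamic policy for all capacities. It needs neither a refusal option nor a feasible relaxation.
- **Matching Lower Bounds:** Theorem 2 shows that the dependence on $T$, on the number of decompositions, and on Matérn smoothness is tight. So is the exponential growth rate $\chi^J$.
- **Sharper Guarantee for the Relaxation:** Theorem 3 addresses (L3) using the benchmark and criteria of [1]. It also implies that a refusal option reduces the regret in the original system to order $\sqrt{\bar\gamma_TT}$, with no exponential factor.

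### D. Paper Organization and Major Symbols

Sec. II reviews earlier work, and Secs. III and IV define the problems. Sec. V gives the algorithms and guarantees, and Sec. VI discusses their scope. The proofs are in the appendices.

| Symbol | Meaning |
|---|---|
| $z=(s,x)$ | Request and decomposition |
| $\Gamma(s)$, $\kappa(s)$, $C_j$ | Resource set, price, and capacity |
| $(Z_t,\mathbf D_t)$, $(Y_t,\mathbf U_t)$ | Outcome before and after the capacity check |
| $p,\ f,\ c_j,\ m_j$ | Success probability, mean reward, mean demand, and mean demand given success |
| $a$, $\chi$ | Demand ratio and the positive root of $\chi^2=a\chi+1$ |
| $\bar\gamma_n$, $\beta$ | Total information gain and confidence multiplier |

## II. Related Work

### A. Constrained Online Learning

**(i) Constrained kernel bandits.** CKB [2], contextual primal–dual Bayesian optimization [3], and CCKB [1] use confidence bounds that hold under adaptive sampling. These bounds lead to the rate $\gamma_T\sqrt T$.

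**(ii) Contextual bandits with general constraints.** Slivkins et al. [4] obtain $\sqrt T$ rates under Slater's condition. Guo et al. [5] remove that condition, and Ben Yahmed [6] adds instance-dependent bounds. The worst-case guarantees in [5], [6] scale with cumulative confidence widths, which are of order $\gamma_T\sqrt T$ for the usual kernel widths. Sarkar and Sinha [7] treat adversarial contexts with finitely many actions. In all of these models, exceeding a budget leaves later outcomes unchanged.

**(iii) Bandits with knapsacks.** The standard formulations [8], [9] provide a null action and stop when the first resource runs out. A static linear program then bounds the dynamic optimum. In the NSR-DP, the network keeps serving the requests that avoid depleted resources.

**Takeaway.** These results do not cover the dynamic optimum of a network that admits whatever fits. Theorem 2 shows that their $\sqrt T$ rates cannot extend to it.

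### B. Origins of the Techniques

We use fixed-design kernel confidence bounds [10], [11], outcome-independent exploration on random contexts [12], and multiplicative weights for constraints [9], [13]. The recursion between blocks in Appendix D is in the spirit of [14]. Its doubling penalty is a staged form of the exponential potentials in [7], [15].

Depletion times obey the progressive-filling rule of max-min fairness [16]. Afek, Mansour, and Ostfeld [17] showed that max-min fair allocations can be exponentially sensitive to perturbations. We determine the exact growth rate for unequal demands and show that it governs the regret. The lower bound also uses bump functions as in [18] and the costly-information mechanism familiar from partial monitoring [13, Ch. 6].

## III. System Model

**Notation:** We write $[n]=\{1,\dots,n\}$ and assume $T\ge4$. All functions and response laws are measurable. Unless stated otherwise, $O(\cdot)$ and $\Omega(\cdot)$ hide absolute constants.

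### A. Network and NSR Model

Each resource $j\in[J]$ is measured in units of the largest demand that one request can place on it. Its capacity is $C_j\in[1,T]$, since a capacity above $T$ never binds.

Requests $s_t\in\mathcal S$ are drawn independently from an unknown law $\mathbb P$. Request $s$ has a known price $\kappa(s)\in[0,1]$ and a known nonempty resource set $\Gamma(s)\subseteq[J]$, fixed by routing. After seeing $s_t$, the controller selects $x_t\in\mathcal X$. We write $z_t=(s_t,x_t)$.

### B. Per-Round Provisioning Procedure

The domains first produce a *trial outcome* $(Z_t,\mathbf D_t)\in\{0,1\}\times[0,1]^J$. The indicator $Z_t$ records whether the delegated targets are attainable, and $\mathbf D_t$ is the demand. We have $D_{t,j}=0$ unless $Z_t=1$ and $j\in\Gamma(s_t)$. Given the past and $z_t$, the trial outcome has an unknown law that depends only on $z_t$.

The capacity check then gives

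$$
Y_t=Z_t\,\mathbf 1\{\mathbf D_t\le\mathbf C^{\rm rem}_t\},\qquad
\mathbf U_t=Y_t\mathbf D_t,\qquad
\mathbf C^{\rm rem}_{t+1}=\mathbf C^{\rm rem}_t-\mathbf U_t,\tag{2}
$$

with $\mathbf C^{\rm rem}_1=(C_j)_j$. The controller observes only $(Y_t,\mathbf U_t)$. Rule (2) is the all-or-nothing admission rule of the simulator in [1], and it never exceeds a capacity.

Define $p(z)=\mathbb E[Z\mid z]$, $f(z)=\kappa(s)p(z)$, and $c_j(z)=\mathbb E[D_j\mid z]$. For $j\in\Gamma(s)$, we have $c_j=p\,m_j$, where $m_j(z)=\mathbb E[D_j\mid Z=1,z]$. The value $m_j(z)$ is arbitrary when $p(z)=0$.

## IV. NSR-DP and Its Relaxation

### A. Original NSR-DP

Let $\mathrm{Rew}=\sum_{t\le T}\kappa(s_t)Y_t$. Let $\mathrm{OPT}$ be the supremum of $\mathbb E[\mathrm{Rew}]$ under (2) over all causal policies, including those that know every distribution. The regret of a policy is

$$\mathrm{Reg}(T)=\mathrm{OPT}-\mathbb E[\mathrm{Rew}].$$

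### B. Stationary-Response Relaxation

The relaxation of [1] replaces (2) by $(Y_t,\mathbf U_t)=(Z_t,\mathbf D_t)$. For a stationary policy $q$, let $\mathbb E_q$ denote expectation over $s\sim\mathbb P$ and $x\sim q(\cdot\mid s)$. The relaxed benchmark and criteria are

$$\mathrm{OPT}^{\rm rel}=\sup\{\mathbb E_qf:\ \mathbb E_qc_j\le C_j/T\ \text{ for all }j\},$$

$$
\mathrm{Reg}^{\rm rel}(t)=t\,\mathrm{OPT}^{\rm rel}-\sum_{u\le t}f(z_u),\qquad
\mathrm{Vio}^{\rm rel}_j(t)=\Big[\sum_{u\le t}\Big(\frac{c_j(z_u)}{C_j}-\frac1T\Big)\Big]_+.
$$

**Example 1.** Take one resource of capacity $T/4$ and one request type of price $1$. One decomposition always succeeds and demands $1/2$. The other succeeds with probability $1/8$ and then demands $1$. Slater's condition holds. The relaxed optimum uses the first decomposition with probability $1/3$, so $T\,\mathrm{OPT}^{\rm rel}=5T/12$. Under (2), always using the first decomposition earns $\lfloor T/2\rfloor$.

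### C. Regularity Conditions

**Assumption 1 (Kernels).** There are known kernels $k_0,\dots,k_J$ with $k_j(z,z)\le1$ and a known bound $B$ such that $\|p\|_{k_0}\le B$ and $\|m_j\|_{k_j}\le B$. For $j\ge1$, the domain of $k_j$ is $\{(s,x):j\in\Gamma(s)\}$.

**Assumption 2 (Finite net).** There are a known finite set $\mathcal X_0\subseteq\mathcal X$ and a map $\mathcal X\to\mathcal X_0$ that changes $p$ and each $c_j$ by at most $1/T$, for every request.

**Assumption 3 (Demand ratio).** For a known $a\ge1$, we have $D_{t,j}\ge1/a$ whenever $Z_t=1$ and $j\in\Gamma(s_t)$.

**Remark 1.** In [1], $\mathcal X$ is a product of simplices. If the kernels are uniformly Hölder in $x$, as Matérn kernels are, then Assumption 2 holds with $\log|\mathcal X_0|$ of order $\dim(\mathcal X)\log T$.

The reward condition in [1] is placed on $f$, with kernel $k_f$. Their net-value condition forces $\kappa\ge\underline v$ almost surely. Then $p$ has norm at most $\|f\|_{k_f}/\underline v$ for the kernel $\underline v^2k_f(z,z')/(\kappa(s)\kappa(s'))$, whose information gain is no larger. Thus the hypotheses behind (1) imply Assumption 1.

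Let $\gamma_n^j$ be the supremum of $\frac12\log\det(\mathbf I+\mathbf K)$ over Gram matrices of $k_j$ at $n$ inputs. For $\delta\in(0,1)$, set

$$
\bar\gamma_n=\sum_{j=0}^J(1+\gamma^j_n),\qquad
\delta_0=\frac{\delta}{100T^2},\qquad
\ell=\log\frac{2(J+1)|\mathcal X_0|}{\delta_0},
$$

$$\beta=B+\sqrt\ell,\qquad r(n)=\beta\sqrt{n\bar\gamma_n}.$$

The notation $\widetilde O$ treats $B$ as fixed and hides powers of $\ell$.

## V. Proposed Method

**Method Overview:** Both of our policies use a learning block that estimates $f$ and $c_j$ (Sec. V-A). The policy for the original problem runs one block and then plans the depletion times (Sec. V-B). The policy for the relaxation chains blocks of growing length (Sec. V-C).

We use the Hedge rule. For vectors $\mathbf g_1,\dots,\mathbf g_n\in[-1,1]^I$, it sets probability weights $\lambda_{t,i}\propto\exp(-\sqrt{2\log|I|/n}\,\sum_{u<t}g_{u,i})$. By [13, Thm. 2.2], for every $t\le n$,

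$$\sum_{u\le t}\langle\boldsymbol\lambda_u,\mathbf g_u\rangle\le\min_i\sum_{u\le t}g_{u,i}+\sqrt{2n\log|I|}.\tag{3}$$

### A. Two-Pass Learning Block

Let $\mu^j$ and $\sigma^j$ be the current Gaussian-process posterior mean and standard deviation for $k_j$, with regularization $1$. Let $\operatorname{clip}$ denote projection onto $[0,1]$.

**Algorithm 1: Block$(n,\mathbf g)$.** The input is a known score function $\mathbf g:\mathcal S\times\mathcal X_0\to[-1,1]^I$. Start with empty datasets and make two passes of $n$ rounds each. In each pass, restart Hedge, update it with $\mathbf g(z_t)$, and select

$$x_t\in\arg\max_{x\in\mathcal X_0}\big\{\langle\boldsymbol\lambda_t,\mathbf g(s_t,x)\rangle+12\,\omega_t(s_t,x)\big\}.\tag{4}$$

The bonus $\omega_t$ uses the data collected before round $t$. Ties are broken in a fixed order.

1. *Success pass.* Use $\omega_t=\min\{1,\beta\sigma^0\}$, and add $(z_t,Z_t)$ to dataset $0$. At the end, set $\underline p=\operatorname{clip}(\mu^0-\beta\sigma^0)$.
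2. *Demand pass.* Use $\omega_t=\underline p\,\max_{j\in\Gamma(s)}\min\{1,\beta\sigma^j\}$. If $Z_t=1$, add $(z_t,D_{t,j})$ to dataset $j$ for each $j\in\Gamma(s_t)$.
3. *Output.* Let $w^{(1)}$ and $w^{(2)}$ be the bonus functions at the ends of the two passes. Return

$$\hat f=\kappa\underline p,\qquad \hat c_j=\mathbf 1\{j\in\Gamma(s)\}\,\underline p\operatorname{clip}(\mu^j),\qquad w=2w^{(1)}+w^{(2)}.$$

As in [1], demand models are trained only on successful on-path rounds. Multiplying by $\underline p$ removes the proxy gap. Within each pass, decisions do not depend on the responses being regressed, so $\beta$ needs no information-gain term.

### B. Depletion Planning for the Original NSR-DP

A *plan* is a pair $\theta=(\boldsymbol\tau,v)\in\{0,\dots,T\}^{J+1}$. Here $\tau_j$ is the last round in which resource $j$ is meant to be available, and $v$ is a revenue target. Put

$$\tau(s)=\min_{j\in\Gamma(s)}\tau_j,\qquad F(q,\boldsymbol\tau)=\mathbb E_q[\tau(s)f],\qquad L_j(q,\boldsymbol\tau)=\mathbb E_q[\tau(s)c_j].$$

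**Definition 1 (Consistency and support).** The vector $\boldsymbol\tau$ is *$\varepsilon$-consistent* with $q$ if

$$L_j(q,\boldsymbol\tau)\le C_j+\varepsilon\ \text{ for all }j,\qquad L_j(q,\boldsymbol\tau)\ge C_j-\varepsilon\ \text{ whenever }\tau_j<T.\tag{5}$$

The policy $q$ *$\varepsilon$-supports* $(\boldsymbol\tau,v)$ if, in addition, $F(q,\boldsymbol\tau)\ge v-\varepsilon$.

The second condition in (5) says that a resource blocks requests only after it has been used up. Let $\mathbf g^\theta$ have the components

$$\frac{\tau(s)f-v}{T},\qquad\frac{C_j-\tau(s)c_j}{T}\ \ (j\in[J]),\qquad\frac{\tau(s)c_j-C_j}{T}\ \ (j:\tau_j<T).$$

These lie in $[-1,1]$, and $q$ $\varepsilon$-supports $\theta$ exactly when $T\min_i\mathbb E_qg_i^\theta\ge-\varepsilon$. Define $\hat{\mathbf g}^\theta$ in the same way from $\hat f$ and $\hat c_j$.

**Algorithm 2: Depletion planning.** The input is a positive integer $n\le T/3$. Let $\alpha_1$ be a sufficiently large absolute constant, and set

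$$\Xi=aJn+T\beta\sqrt{\bar\gamma_n/n},\qquad\mathcal S^+=\{s:C_j\ge2n\text{ for all }j\in\Gamma(s)\}.$$

1. *Estimate.* Run Block$(n,0)$ with $\mathbf 1_{\mathcal S^+}(s_t)(Y_t,\mathbf U_t)$ as the trial outcome and $\mathbf 1_{\mathcal S^+}(s)k_0(z,z')\mathbf 1_{\mathcal S^+}(s')$ as kernel $0$.
2. *Sample.* Play arbitrarily for $n$ rounds and store their requests as $s'_1,\dots,s'_n$.
3. *Score.* For each plan $\theta$, run Hedge offline on the vectors $\hat{\mathbf g}^\theta(s'_u,\pi_u(s'_u))$, where $\pi_u(s)\in\arg\max_{x\in\mathcal X_0}\langle\boldsymbol\lambda_u,\hat{\mathbf g}^\theta(s,x)\rangle$. Let $\Phi_\theta$ be the smallest coordinate of the average of these vectors. Let $q_\theta$ be the uniform mixture of $\pi_1,\dots,\pi_n$.
4. *Commit.* Among plans with $T\Phi_\theta\ge-\alpha_1\Xi$, choose one with the largest $v$. Draw every remaining decomposition independently from its policy $q_\theta$. If no plan qualifies, play arbitrarily.

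### C. Paced Learning for the Relaxed NSR-DP

Let $h_0=0$ and $h_j=c_j-C_j/T$. For $\rho\ge1$, put $g_j=\frac12(f/\rho-h_j)$ for $j=0,\dots,J$. Let $R=\alpha_2r(T)$, where $\alpha_2$ is a sufficiently large absolute constant.

**Algorithm 3: Paced learning.** Run stages $l=0,1,\dots$ with $\rho=2^l$.

1. Begin each stage with $\hat f=\hat c_j=0$ and $w=1$.
2. For $k=1,2,\dots$, run Block$(2^k,\underline{\mathbf g})$ with $\underline g_j=\max\{-1,\hat g_j-w\}$. The plug-in estimate $\hat g_j$ and the width $w$ come from the preceding block.
3. End the stage as soon as the sum of $D_{t,j}-C_j/T$ over its rounds reaches $4R$ for some $j$.

### D. Theoretical Guarantees

#### 1) Original NSR-DP

**Theorem 1 (Regret against the optimal dynamic policy).** Under Assumptions 1–3 and admission rule (2), Algorithm 2 with $\delta=1/T$ satisfies

$$\mathrm{Reg}(T)=O\Big(\chi^{J+1}\big(aJn+T\beta\sqrt{\bar\gamma_n/n}\big)\Big),\qquad\chi=\frac{a+\sqrt{a^2+4}}2.$$

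In particular, $n=\min\{\lceil\bar\gamma_T^{1/3}T^{2/3}\rceil,\lfloor T/3\rfloor\}$ gives

$$\mathrm{Reg}(T)=\widetilde O\big(aJ\chi^{J+1}\bar\gamma_T^{1/3}T^{2/3}\big).$$

The proof is in Appendix B. For the lower bounds, consider instances that satisfy Assumptions 1–3, have at most $J$ request types, and use restrictions of the kernel

$$k(z,z')=\tfrac12\big(1+\mathbf 1\{s=s'\}\,k_{\mathcal X}(x,x')\big).\tag{6}$$

**Theorem 2 (Lower bounds).** Let $a\ge2$ and $J\ge3$ be integers. In each case below, every policy incurs the stated regret on some such instance, even if it knows $\mathbb P$.

*(i) Finitely many decompositions:* Let $|\mathcal X|=K+1\ge2$, $k_{\mathcal X}(x,x')=\frac12(1+\mathbf 1\{x=x'\})$, and $B\ge4$. If $T\ge\alpha_3KJ^2\chi^{3J}$ for a sufficiently large absolute constant $\alpha_3$, then

$$\mathrm{Reg}(T)=\Omega\big(J^{-4/3}\chi^{J-5}K^{1/3}T^{2/3}\big).$$

*(ii) Matérn kernels:* Let $\mathcal X\subset\mathbb R^d$ be compact with nonempty interior, and let $k_{\mathcal X}$ be a Matérn-$\nu$ kernel. If $B$ exceeds a constant and $T$ is sufficiently large, then

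$$\mathrm{Reg}(T)=\Omega\big(J^{-2}\chi^{J-5}\,T^{(2\nu+d)/(3\nu+d)}\big).$$

In (ii), the threshold for $B$ and the hidden constant depend only on $k_{\mathcal X}$ and $\mathcal X$.

**Corollary 1 (Minimax rates).** For fixed $B$, the minimax regret in the two cases of Theorem 2 is, respectively,

$$\chi^JK^{1/3}T^{2/3}\qquad\text{and}\qquad\chi^J\,T^{(2\nu+d)/(3\nu+d)},$$

up to factors polynomial in $a$, $J$, and $\log T$.

Both results are proved in Appendix C.

#### 2) Relaxed NSR-DP

Let $V=6R(1+\log_2(T+2))$. Both $R$ and $V$ are $\widetilde O(\sqrt{\bar\gamma_TT})$.

**Theorem 3 (Regret and violation for the relaxation).** Suppose that Assumptions 1 and 2 hold and that the relaxed problem is feasible. Under stationary responses, with probability at least $1-\delta$, Algorithm 3 satisfies

$$\mathrm{Reg}^{\rm rel}(t)\le R,\qquad\mathrm{Vio}^{\rm rel}_j(t)\le V/C_j\qquad\text{for all }t\le T,\ j\in[J].$$

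For a common information gain, this replaces the $(\rho J+\gamma_T)\sqrt T$ and $J\gamma_T\sqrt T$ terms of (1) by $\sqrt{J\gamma_TT}$. The proxy gap, Slater's condition, the multiplier bound, and the net-value condition are absent.

**Corollary 2 (Transfer to the original system).** Under Assumptions 1 and 2, with a feasible relaxation, run Algorithm 3 under (2), using $(Y_t,\mathbf U_t)$ as the trial outcome. Let $C_{\min}$ and $C_{\max}$ be the smallest and largest capacities.

*(i)* With probability at least $1-\delta$,

$$T\,\mathrm{OPT}^{\rm rel}-\mathrm{Rew}\le2R+(V+1)\,T\,\mathrm{OPT}^{\rm rel}/C_{\min}.$$

*(ii)* Suppose also that Assumption 3 holds and that some $x_\varnothing\in\mathcal X$ has $p(\cdot,x_\varnothing)=0$, so that requests can be refused. With $\delta=1/T$,

$$\mathrm{Reg}(T)=\widetilde O\big(aJ(C_{\max}/C_{\min})\sqrt{\bar\gamma_TT}\big).$$

The proofs are in Appendix D.

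## VI. Discussion

### A. Time Complexity

Algorithm 3 uses kernel regression and one maximization over $\mathcal X_0$ per round. Algorithm 2 also enumerates $(T+1)^{J+1}$ plans. Theorem 1 therefore settles a statistical question and does not provide a practical solver for large networks. We report no simulations.

### B. Scope of the Model

Our results concern the state dependence created by the capacity check (2). Some restriction is necessary: with arbitrary dependence on history, one uninformed first decision could determine all later rewards. The dependence on $a$ is also necessary, since the lower bounds grow with $a$ for $J\ge6$.

The hard instances are overloaded networks whose relaxation is infeasible. They satisfy $C_{\max}/C_{\min}=O(aJ^2)$. By Corollary 2, adding a refusal option to these same networks removes both the exponential factor and the $T^{2/3}$ barrier.

## VII. Conclusion

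We determined the minimax regret of NSR decomposition under capacity-dependent admission, up to factors polynomial in $a$, $J$, and $\log T$. For order $K$ decompositions it is $\chi^JK^{1/3}T^{2/3}$, and for Matérn kernels it is $\chi^JT^{(2\nu+d)/(3\nu+d)}$. For the relaxation, we obtained $\widetilde O(\sqrt{\bar\gamma_TT})$ regret and violation without strict feasibility. Efficient depletion planning on structured topologies remains open.

## Appendix A. Guarantees for the Learning Block

We use two standard facts. First, by the Azuma–Hoeffding inequality, a sum of $n$ martingale differences bounded by an absolute constant has magnitude $O(\sqrt{n\log(2/\delta')})$, except with probability $\delta'$. For $\delta'=\delta_0/J$, this is $O(r(n))$.

Second, let $\mathcal Q_0$ be the set of stationary policies on $\mathcal X_0$. It is convex and weakly compact in $L^2(\mathbb P)^{|\mathcal X_0|}$. For bounded $\mathbf g$, the minimax theorem gives

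$$\max_{q\in\mathcal Q_0}\min_i\mathbb E_qg_i=\min_{\boldsymbol\lambda}\mathbb E_s\max_{x\in\mathcal X_0}\langle\boldsymbol\lambda,\mathbf g(s,x)\rangle,\tag{7}$$

where $\boldsymbol\lambda$ ranges over probability vectors. We write $g(s,q)$ for the average of $g(s,x)$ over $x\sim q(\cdot\mid s)$.

Call the output of a block *valid at $s$* if $|\hat f-f|\le w$ and $|\hat c_j-c_j|\le w$ at $(s,x)$ for all $x\in\mathcal X_0$ and $j\in[J]$.

**Lemma 1 (Validity and bonus sums).** Suppose that a block observes the trial outcomes and that its score function is determined by the past. Conditionally on the past:

*(i)* For each fixed $s$, the output is valid at $s$ with probability at least $1-\delta_0$.

*(ii)* With probability at least $1-(n+1)\delta_0$, both passes satisfy $\sum_t\omega_t(z_t)=O(r(n))$.

*Proof.* *1) Fixed Inputs:* Consider independent $[0,1]$-valued responses at fixed inputs $z_i$, with mean function $\psi$ and $\|\psi\|_k\le B$. The posterior mean at $z$ weights these responses by $\mathbf b=(\mathbf K+\mathbf I)^{-1}(k(z_i,z))_i$. Direct expansion gives

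$$\sigma^2(z)=\Big\|k(z,\cdot)-\sum_ib_ik(z_i,\cdot)\Big\|_k^2+\|\mathbf b\|_2^2.$$

The bias is therefore at most $B\sigma(z)$. By Hoeffding's inequality, the noise term is at most $\sqrt\ell\,\sigma(z)$ in magnitude, except with probability $2e^{-\ell}$. Outside this event, $|\mu(z)-\psi(z)|\le\beta\sigma(z)$.

*2) Conditioning:* Generate the outcomes from independent uniform variables $\xi_t,\xi'_t$, with $Z_t=\mathbf 1\{\xi_t\le p(z_t)\}$ and with $\mathbf D_t$ a function of $(z_t,Z_t,\xi'_t)$.

In the success pass, the inputs are fixed once we condition on the past and on the requests of the pass. In the demand pass, the inputs and the retained rounds are fixed once we condition on everything before the pass, its requests, and its variables $\xi_t$. The retained values $D_{t,j}$ are then independent over $t$, with means $m_j(z_t)$.

Step 1 thus applies to all $J+1$ models. For fixed $s$, all their intervals hold on $\{s\}\times\mathcal X_0$ with probability at least $1-\delta_0$.

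*3) Validity:* On this event, $0\le p-\underline p\le2w^{(1)}$, which bounds $|\hat f-f|$. If $j\notin\Gamma(s)$ or $p=0$, then $\hat c_j=c_j=0$. Otherwise $m_j\in[0,1]$, and

$$|c_j-\hat c_j|\le(p-\underline p)m_j+\underline p\,|m_j-\operatorname{clip}(\mu^j)|\le2w^{(1)}+w^{(2)}.$$

*4) Bonus Sums:* For each model, the product of $1+\sigma^2$ over its successive training inputs equals $\det(\mathbf I+\mathbf K)$. Since $y\le\frac32\log(1+y)$ on $[0,1]$, these variances sum to at most $3\gamma_n^j$. By Cauchy–Schwarz, the success-pass bonuses sum to at most $\beta\sqrt{3n\gamma_n^0}$.

In the demand pass, write $\omega_t(z_t)=\underline p(z_t)\tilde\omega_t$. Its requests are independent of the success pass, so $\underline p(z_t)\le p(z_t)$ throughout, except with probability $n\delta_0$. Outside a further event of probability $\delta_0$,

$$\sum_t\omega_t(z_t)\le\sum_tp(z_t)\tilde\omega_t\overset{(a)}\le\sum_tZ_t\tilde\omega_t+O(r(n))\overset{(b)}\le\beta\sqrt{3n\textstyle\sum_{j\ge1}\gamma_n^j}+O(r(n)).$$

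Step (a) is Azuma's inequality. Step (b) uses Cauchy–Schwarz and $\tilde\omega_t^2\le\beta^2\sum_{j\in\Gamma(s_t)}\sigma^j(z_t)^2$. ∎

## Appendix B. Proof of Theorem 1

**Proof idea.** The outcome of any dynamic policy is, with high probability, a plan that some stationary policy supports. Algorithm 2 finds a supported plan with at least the same revenue target. Its actual depletion times may differ from the planned ones, but both are consistent with the committed policy. The first lemma shows that they then yield nearly the same revenue.

### A. Stability of Depletion Times

**Lemma 2 (Stability).** Under Assumption 3, if $\boldsymbol\tau$ and $\boldsymbol\tau'$ are both $\varepsilon$-consistent with $q$, then

$$|F(q,\boldsymbol\tau')-F(q,\boldsymbol\tau)|\le2\chi^{J+1}\varepsilon.$$

*Proof.* *1) Ordering:* Relabel the resources so that $\min\{\tau_j,\tau'_j\}$ is nondecreasing in $j$. Let $\mathcal S_k=\{s:\min\Gamma(s)=k\}$, and let $\mathcal S_{\le k}$ be the union of the first $k$ of these sets. Put $\Lambda(s)=\tau'(s)-\tau(s)$, with positive and negative parts $\Lambda_\pm$. Define

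$$P_k=2\varepsilon+\mathbb E_q[\Lambda_+\,p\,\mathbf 1_{\mathcal S_{\le k}}],\qquad Q_k=2\varepsilon+\mathbb E_q[\Lambda_-\,p\,\mathbf 1_{\mathcal S_{\le k}}].$$

*2) One Resource:* Suppose that $\tau_k\le\tau'_k$. For $s\in\mathcal S_k$, every $j\in\Gamma(s)$ has $\tau_j,\tau'_j\ge\tau_k$. Hence $\tau(s)=\tau_k\le\tau'(s)$, and $Q_k=Q_{k-1}$.

If $\tau_k=T$, then $\Lambda=0$ on $\mathcal S_k$. Otherwise, (5) gives $\mathbb E_q[\Lambda c_k]\le2\varepsilon$. We have $c_k\ge p/a$ on $\mathcal S_k$, $0\le c_k\le p$ on $\mathcal S_{\le k-1}$, and $c_k=0$ elsewhere. Therefore,

$$\tfrac1a\,\mathbb E_q[\Lambda p\mathbf 1_{\mathcal S_k}]\le2\varepsilon+\mathbb E_q[\Lambda_-p\mathbf 1_{\mathcal S_{\le k-1}}]=Q_{k-1}.$$

In both cases, $P_k\le P_{k-1}+aQ_{k-1}$. If $\tau'_k<\tau_k$, the same statements hold with $P$ and $Q$ exchanged.

*3) Induction:* We claim that $\max\{P_k,Q_k\}\le2\varepsilon\chi^{k+1}$ and $\min\{P_k,Q_k\}\le2\varepsilon\chi^k$. This holds for $k=0$. At step $k$, one entry is unchanged and is thus at most $2\varepsilon\chi^k$. Since $a\ge1$, the other is at most

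$$a\max\{P_{k-1},Q_{k-1}\}+\min\{P_{k-1},Q_{k-1}\}\le2\varepsilon\chi^{k-1}(a\chi+1)=2\varepsilon\chi^{k+1}.$$

Finally, $0\le f\le p$ gives $|\mathbb E_q[\Lambda f]|\le\max\{P_J,Q_J\}$. ∎

### B. Pathwise Accounting

For the rest of this appendix, multiply $Z_t,\mathbf D_t,p,f,c_j$ by $\mathbf 1_{\mathcal S^+}$. The actual quantities $Y_t$, $\mathbf U_t$, and $\mathrm{Rew}$ are unchanged. With the kernel in Step 1 of Algorithm 2, Assumptions 1–3 still hold, with no larger norm or information gain.

A resource with $C_j\ge2n$ has at least one unit left at the start of each of the first $2n$ rounds. The block therefore observes these modified trial outcomes exactly.

For any policy, let $\tau^\circ_j$ be the number of rounds that begin with $C^{\rm rem}_{t,j}\ge1$. These are the first $\tau^\circ_j$ rounds. If $s_t\in\mathcal S^+$ and $t\le\tau^\circ(s_t)$, then $(Y_t,\mathbf U_t)=(Z_t,\mathbf D_t)$. Every other admission takes at least $1/a$ from a resource that either has capacity below $2n$ or has less than one unit left. There are at most $N=3aJn$ such admissions.

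For any vector $\boldsymbol\tau$, define

$$\widetilde F(\boldsymbol\tau)=\sum_t\mathbf 1\{t\le\tau(s_t)\}\kappa(s_t)Z_t,\qquad\widetilde L_j(\boldsymbol\tau)=\sum_t\mathbf 1\{t\le\tau(s_t)\}D_{t,j}.$$

Then, almost surely,

$$
\begin{gathered}
0\le\mathrm{Rew}-\widetilde F(\boldsymbol\tau^\circ)\le N,\qquad\widetilde L_j(\boldsymbol\tau^\circ)\le C_j,\\
\widetilde L_j(\boldsymbol\tau^\circ)\ge C_j-N-1\quad\text{if }\tau^\circ_j<T.
\end{gathered}\tag{8}
$$

Below we take union bounds over all plans and coordinates, each with total failure probability at most $1/T$. For sums of $n'$ bounded terms, the resulting deviation is $O(\sqrt{n'J\log T})$. Note that $\sqrt{TJ\log T}\le T\sqrt{J\log T/n}\le\Xi$.

### C. Bounding the Dynamic Optimum

**Lemma 3 (Benchmark).** Some $q^\star\in\mathcal Q_0$ $O(\Xi)$-supports a plan $\theta^\star=(\boldsymbol\tau^\star,v^\star)$ with $v^\star\ge\mathrm{OPT}-2$.

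*Proof.* Let $\varepsilon=\alpha\Xi$ for a large absolute constant $\alpha$. Call a plan *unsupported* if no $q\in\mathcal Q_0$ $\varepsilon$-supports it. For each unsupported plan $\theta=(\boldsymbol\tau,v)$, (7) gives a vector $\boldsymbol\lambda$ with

$$T\,\mathbb E_s\max_{x\in\mathcal X_0}\langle\boldsymbol\lambda,\mathbf g^\theta(s,x)\rangle<-\varepsilon.$$

Write $T\langle\boldsymbol\lambda,\mathbf g^\theta\rangle=\tau(s)\psi(s,x)+\psi_0$. Here $\psi_0$ is a constant, and $\psi$ is a linear combination of $f,c_1,\dots,c_J$ whose coefficients have absolute sum at most one. Let $\Psi_t$ be the same combination of $\kappa(s_t)Z_t,D_{t,1},\dots,D_{t,J}$. Under any causal policy,

$$\mathbb E\big[\mathbf 1\{t\le\tau(s_t)\}\Psi_t\mid\text{rounds before }t\big]\le\mathbb E_s\Big[\mathbf 1\{t\le\tau(s)\}\max_{x\in\mathcal X_0}\psi(s,x)\Big]+\frac1T.$$

Sum over $t$ and apply Azuma's inequality. With probability at least $1-1/T$, every unsupported plan satisfies

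$$\sum_t\mathbf 1\{t\le\tau(s_t)\}\Psi_t+\psi_0<-\varepsilon+1+O(\Xi)\le-N-1,$$

where the last inequality fixes $\alpha$. The left side is the $\boldsymbol\lambda$-average of $\widetilde F(\boldsymbol\tau)-v$, the values $C_j-\widetilde L_j(\boldsymbol\tau)$, and the values $\widetilde L_j(\boldsymbol\tau)-C_j$ for which $\tau_j<T$.

By (8), all these values are at least $-N-1$ for the plan $(\boldsymbol\tau^\circ,\lfloor\mathrm{Rew}\rfloor)$. That plan is therefore supported with probability at least $1-1/T$. Let $v^\star$ be the largest target of a supported plan. Since $\mathrm{Rew}\le T$, every policy has $\mathbb E[\mathrm{Rew}]\le v^\star+2$. ∎

### D. Regret Bound

*1) Estimation:* With the zero score, (4) gives $\omega_t(z_t)=\max_{x\in\mathcal X_0}\omega_t(s_t,x)$. Within a pass, the functions $\omega_t$ are predictable and pointwise nonincreasing. Azuma's inequality and Lemma 1(ii) thus give

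$$n\,\mathbb E_s\max_{x\in\mathcal X_0}w(s,x)=O(r(n)).$$

By Lemma 1(i) and Markov's inequality, the output is invalid on a set of requests of $\mathbb P$-measure at most $1/T$, except with probability $T\delta_0$. All estimates lie in $[0,1]$. Hence, with probability at least $1-1/T$,

$$T\,|\mathbb E_q\hat g^\theta_i-\mathbb E_qg^\theta_i|=O(\Xi)\qquad\text{for all }q\in\mathcal Q_0,\ \theta,\ i.\tag{9}$$

*2) Planning:* Condition on the block. For each plan, $\pi_u$ is determined before $s'_u$ is drawn. Azuma's inequality and a union bound give

$$T\,|\Phi_\theta-\min_i\mathbb E_{q_\theta}\hat g^\theta_i|=O(\Xi)\qquad\text{for all }\theta.\tag{10}$$

For the plan $\theta^\star$,

$$
n\Phi_{\theta^\star}\overset{(a)}\ge\sum_u\langle\boldsymbol\lambda_u,\hat{\mathbf g}^{\theta^\star}(s'_u,q^\star)\rangle-\sqrt{2n\log(2J+1)}\overset{(b)}\ge n\min_i\mathbb E_{q^\star}\hat g_i^{\theta^\star}-O(\sqrt{nJ\log T}).
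$$

Step (a) uses (3) and the maximizing property of $\pi_u$. Step (b) is Azuma's inequality. By (9) and Lemma 3, $T\Phi_{\theta^\star}\ge-\alpha_1\Xi$ for a large enough absolute constant $\alpha_1$.

The selected plan $(\hat{\boldsymbol\tau},\hat v)$ therefore has $\hat v\ge v^\star$. By (9) and (10), its policy $\hat q$ $O(\Xi)$-supports it.

*3) Execution:* Given the first $3n$ rounds, the later requests and trial outcomes are i.i.d. under $\hat q$, whatever the capacity checks return. The first $3n$ rounds contribute at most $3n$ to each sum. By Hoeffding's inequality, simultaneously for all $\boldsymbol\tau$ and $j$,

$$|\widetilde F(\boldsymbol\tau)-F(\hat q,\boldsymbol\tau)|=O(\Xi),\qquad|\widetilde L_j(\boldsymbol\tau)-L_j(\hat q,\boldsymbol\tau)|=O(\Xi).$$

Together with (8), this shows that $\boldsymbol\tau^\circ$ is $O(\Xi)$-consistent with $\hat q$. So is $\hat{\boldsymbol\tau}$. Lemma 2 now yields

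$$\mathrm{Rew}\ge F(\hat q,\boldsymbol\tau^\circ)-O(\Xi)\ge F(\hat q,\hat{\boldsymbol\tau})-O(\chi^{J+1}\Xi)\ge\mathrm{OPT}-O(\chi^{J+1}\Xi).$$

The failure events have total probability $O(1/T)$ and cost $O(1)$ in expectation. For the stated choice of $n$, use $\bar\gamma_n\le\bar\gamma_T$. If the minimum defining $n$ is $\lfloor T/3\rfloor$, the claim follows from $\mathrm{Reg}(T)\le T$. ∎

## Appendix C. Proofs of Theorem 2 and Corollary 1

**Proof idea.** A request type that pays nothing can be shut out by exhausting either of two resources. One choice is slightly cheaper, but trying both lets more of these requests in. A chain of further resources then amplifies the capacity they waste.

### A. Hard Instances

Let $M$ be the largest odd integer with $M\le J-2$. In this construction, $n$ is the largest even integer with $n\le T/((M+1)(M+3))$. Put $\zeta=4\sqrt{T\log(JT)}$, and suppose that $\eta$ satisfies

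$$64\zeta/n\le\eta\le\chi^{-J}/8,\qquad\eta^3n\le K/100.\tag{11}$$

These conditions imply $\zeta\le n/8$, $n\ge8a$, and $\eta\le1/4$. Let $\Delta=\eta n$ and $H=n/(4a)$.

Take functions $\vartheta,\varphi_1,\dots,\varphi_K:\mathcal X\to[0,1]$ and points $x^0,\dots,x^K$ with $\vartheta(x^0)=0$ and $\varphi_k(x^k)=1$. Require the sets $\{\varphi_k>0\}$ to be disjoint subsets of $\{\vartheta=1\}$. Put $\varphi_0=0$.

We define instances $k=0,\dots,K$, measuring amounts in *quanta* of size $1/a$. The resources are $\mathsf L,\mathsf R,1,\dots,M$. If $J$ is even, add an unused resource of $2n$ quanta. The request type is uniform on $\{0,\dots,M\}$, and $Z_t=1$ always. Odd types pay $1$ and even types pay $0$.

- **Type $0$:** Under decomposition $x$, draw a *mode* $b\sim\mathrm{Bernoulli}(\vartheta(x))$. The request demands $2-b$ quanta of $\mathsf L$ and $1+b$ quanta of $\mathsf R$. It also demands $1+\mathrm{Bernoulli}(\frac12+\eta b-2\eta\varphi_k(x))$ quanta of resource $1$.
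- **Type $i\ge1$:** Under every decomposition, the request demands one quantum of resource $i$ and $a$ quanta of each resource $i+1,i+3,\dots$ with index at most $M$.
- **Capacities:** Let $\bar N_i=(i+2)n$. Resources $\mathsf L$ and $\mathsf R$ hold $2n$ quanta each, and resource $1$ holds $\bar N_1+3n/2$. Resource $j\ge2$ holds $\bar N_j+a(\bar N_{j-1}+\bar N_{j-3}+\cdots)$, summed over positive indices.

Assumption 3 holds, and in the original units all capacities lie in $[1,T]$.

Let $A_i(t)$ count the type-$i$ arrivals through round $t$. Let $\mathcal G$ be the event that the following hold for all $t$:

- $|A_i(t)-A_{i'}(t)|\le\zeta$ for all $i,i'$.
- The total type-$0$ trial demand on resource $1$ through round $t$ is within $\zeta$ quanta of the sum of its conditional means, given the decomposition and mode in each round.

By Azuma's inequality, $\Pr(\mathcal G)\ge1-1/T$ under every policy and instance. On $\mathcal G$, we have $A_i(T)\ge(M+3)n-\zeta$ for all $i$.

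### B. Amplification

Let $N_i$ be the final number of admitted type-$i$ requests. For $i\ge1$, put $e_i=N_i-\bar N_i$ and $S_i=e_i+S_{i-2}$, with $S_0=S_{-1}=0$. Then

$$\mathrm{Rew}=\sum_{i\text{ odd}}\bar N_i+S_M.$$

Let $y$ be the number of quanta of resource $1$ consumed by type $0$, minus $3n/2$. Define $u_0=0$, $u_1=1$, and $u_i=au_{i-1}+u_{i-2}$. Induction gives $\chi^{i-2}\le u_i\le\chi^{i-1}$ for $i\ge1$.

**Lemma 4 (Amplification).** On $\mathcal G$, for every real $\xi$ with $u_M|\xi|\le H$,

$$y\le\xi\ \Rightarrow\ S_M\ge-u_M\xi,\qquad y\ge\xi\ \Rightarrow\ S_M\le-u_M\xi.$$

*Proof.* *1) One Step:* Put $y_1=y$ and $y_i=aS_{i-1}$ for $i\ge2$. We claim that

$$\min\{S_{i-2}-y_i,\ S_{i-2}+H,\ H\}\le S_i\le S_{i-2}-y_i.\tag{12}$$

The capacity constraint of resource $i$ reads $e_i\le-y_i$, with equality if the resource is exhausted at the end. This proves the upper bound. The lower bound is immediate if resource $i$ is exhausted or if $e_i\ge H$.

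In the remaining case, $N_i<\bar N_i+H<A_i(T)$, so some type-$i$ request is rejected. At the first such round $t$, we have $A_i(t)\le N_i+1$. Every type $i'>i$ therefore satisfies

$$A_{i'}(t)\le\bar N_i+H+1+\zeta\le\bar N_{i'}-n/2.$$

Resource $i$ always has a quantum left. Hence some resource $j>i$, with $j-i$ odd, has fewer than $a$ quanta left at round $t$. Each of its users $i'>i$, including type $j$, is at least $n/2$ admissions short of $\bar N_{i'}$. Its other users are $i,i-2,\dots$, whose counts are at most their final values. Its remaining capacity is thus at least $n/2-aS_i$. It follows that $aS_i>n/2-a\ge aH$, which proves (12).

*2) Comparison:* Let $\bar S_i=(-1)^iu_i\xi$. For $i\ge2$, we have $\bar S_i=\bar S_{i-2}-a\bar S_{i-1}$, and both $|\bar S_i|$ and $a|\bar S_{i-1}|$ are at most $H$. By (12):

- If $S_{i-2}\le\bar S_{i-2}$ and $S_{i-1}\ge\bar S_{i-1}$, then $S_i\le\bar S_i$.
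- If $S_{i-2}\ge\bar S_{i-2}$ and $S_{i-1}\le\bar S_{i-1}$, then $S_i\ge\bar S_i$.

Also, $S_0=\bar S_0$. By (12) for $i=1$, $y\le\xi$ implies $S_1\ge\bar S_1$, and $y\ge\xi$ implies $S_1\le\bar S_1$. Since $M$ is odd, induction completes the proof. ∎

### C. The Cost of Trying Both Modes

Let $X_b$ count the mode-$b$ requests of type $0$ admitted before the first type-$0$ rejection, or within the horizon if there is none. Let $E=\{X_1\ge\Delta\}$. Work on $\mathcal G$.

*1) First Rejection:* Each type-$0$ admission takes three of the $4n$ quanta held by $\mathsf L$ and $\mathsf R$. A first rejection therefore occurs, at a round $t$ with $A_0(t)\le4n/3+1$. By then, resource $1$ has been asked for at most $2A_0(t)+A_1(t)\le4n+3+\zeta\le9n/2$ quanta, which fits in its capacity. The rejection is thus caused by $\mathsf L$ or $\mathsf R$, and

$$2n-1\le\max\{2X_0+X_1,\ X_0+2X_1\}\le2n.$$

This gives $X_1\le n$ and $X_0+X_1-n\ge(\min\{X_0,X_1\}-1)/2$. By integrality, $X_0+X_1\ge n$.

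*2) Consumption:* Later admissions only increase $y$, so

$$y\ge\tfrac32(X_0+X_1-n)\pm\eta X_1-\zeta,$$

with the plus sign in instance $0$ and the minus sign otherwise.

In instance $0$, we always have $y\ge-\zeta$. On $E$, either $X_0\ge X_1\ge\Delta$ or $X_1\ge n/2$, and both cases give $y\ge\Delta/2-\zeta$. In instance $k\ge1$, we always have $y\ge-\Delta-\zeta$, and on $E^c$ we have $y\ge-\Delta/2-\zeta$.

Put $(y^\circ_0,E_0)=(0,E)$ and $(y^\circ_k,E_k)=(-\Delta,E^c)$ for $k\ge1$. In instance $k$, every policy satisfies

$$y\ge y^\circ_k-\zeta+\tfrac\Delta2\mathbf 1_{E_k}.$$

The policy that always plays $x^k$ admits exactly $n$ type-$0$ requests and has $y\le y^\circ_k+\zeta$.

*3) Regret:* These thresholds have magnitude at most $2\Delta$, and $2u_M\Delta\le H$ by (11). Apply Lemma 4 to both policies. The resulting bounds on $\mathrm{Rew}$ lie in $[0,T]$, so the event $\mathcal G^c$ costs at most $1$ in each expectation. In instance $k$,

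$$\mathrm{Reg}(T)\ge u_M\big(\tfrac\Delta2\Pr\nolimits_k(E_k)-2\zeta\big)-2.\tag{13}$$

### D. Change of Measure

Include all trial outcomes in the history. Stop it at the $\lceil\Delta\rceil$-th type-$0$ request of mode $1$, or at round $T$ if there is no such request. The stopped history determines $E$. Let $\mathsf P_k$ be its law in instance $k$.

A round has different conditional laws in instances $0$ and $k$ only if it has type $0$ and $\varphi_k(x_t)>0$. This forces mode $1$ and holds for at most one $k$. The two Bernoulli parameters then lie in $[1/4,3/4]$ and differ by at most $2\eta$, so their divergence is at most $64\eta^2/3$. The chain rule and (11) give

$$\sum_{k=1}^K\mathrm{KL}(\mathsf P_0\|\mathsf P_k)\le22\eta^2\lceil\Delta\rceil\le44\eta^3n\le K/2.$$

By Pinsker's inequality, some $k\ge1$ has $|\mathsf P_0(E)-\mathsf P_k(E)|\le1/2$. Hence $\Pr_0(E_0)\ge1/4$ or $\Pr_k(E_k)\ge1/4$. Since $\Delta\ge64\zeta$ and $M\ge J-3$, (13) shows that some instance has

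$$\mathrm{Reg}(T)\ge u_M\Delta/16\ge\chi^{J-5}\eta n/16.\tag{14}$$

### E. Kernel Instantiations

For the kernel (6), a function $b_0+\mathbf 1\{s=i\}\psi(x)$ has norm at most $\sqrt2(|b_0|+\|\psi\|_{k_{\mathcal X}})$. On their domains, all our mean functions have this form:

$$p=1,\qquad m_{\mathsf L}=\frac{2-\vartheta}a,\qquad m_{\mathsf R}=\frac{1+\vartheta}a,$$

$$m_1=\frac{1+\mathbf 1\{s=0\}(\frac12+\eta\vartheta-2\eta\varphi_k)}a,\qquad m_j=1-\Big(1-\frac1a\Big)\mathbf 1\{s=j\}\quad(j\ge2).$$

In the stated ranges of $T$, we have $n\ge T/(2J^2)$.

*1) Theorem 2(i):* Let $\mathcal X=\{x^0,\dots,x^K\}$, $\vartheta=1-\mathbf 1\{x=x^0\}$, and $\varphi_k=\mathbf 1\{x=x^k\}$. The constant $1$ and each point indicator have $k_{\mathcal X}$-norm at most $\sqrt2$, so all the mean functions have norm at most $4$.

Take $\eta=(K/(100n))^{1/3}$. The condition on $T$ gives $\eta\le\chi^{-J}/8$. It also gives $J\le\log T$, so $\eta n=\Omega(T^{2/3}J^{-4/3})$ exceeds $64\zeta$ when $\alpha_3$ is large. Thus (11) holds, and (14) gives the claim.

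*2) Theorem 2(ii):* Constants in this step may depend on $k_{\mathcal X}$ and $\mathcal X$. The Matérn space on $\mathbb R^d$ is the Sobolev space $H^{\nu+d/2}$ with an equivalent norm, and restriction to $\mathcal X$ does not increase the kernel norm [19, Ch. 10].

Fix a smooth compactly supported $\vartheta$ with values in $[0,1]$ that equals $1$ on a ball in $\mathcal X$ and vanishes at some $x^0\in\mathcal X$. In that ball, place $K=\Omega(\eta^{-d/\nu})$ disjoint translates of a fixed smooth bump of height $1$, rescaled to width $\eta^{1/\nu}$. Sobolev scaling gives $\|\varphi_k\|_{k_{\mathcal X}}=O(1/\eta)$. All the mean functions therefore have norm $O(1)$.

Take $\eta$ to be a sufficiently small constant times $n^{-\nu/(3\nu+d)}$. Then $\eta^3n\le K/100$. The other conditions in (11) hold for large $T$, because $\eta\to0$ and $\eta n=\Omega(n^{2/3})$. Inequality (14) gives the claim.

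*3) Corollary 1:* The map $\mathbf K\mapsto\log\det(\mathbf I+\mathbf K)$ is subadditive on positive semidefinite matrices. The kernel (6) therefore has $\bar\gamma_t=O(J^2(\gamma_t(k_{\mathcal X})+\log(1+t)))$.

In case (i), $\gamma_t(k_{\mathcal X})=O(K\log(1+t))$, so the second bound of Theorem 1 matches the lower bound. In case (ii), $\gamma_t(k_{\mathcal X})=O(t^{d/(2\nu+d)})$ on any fixed cube containing $\mathcal X$ [20]. Theorem 1 with exploration length $\lceil T^{(2\nu+d)/(3\nu+d)}\rceil$ then matches the lower bound. ∎

## Appendix D. Proofs of Theorem 3 and Corollary 2

### A. One Stage

**Lemma 5 (Stage inequality).** Run a stage with parameter $\rho\ge1$ for $T$ rounds, ignoring its stopping rule. With probability at least $1-13T\delta_0$, for all $t\le T$,

$$\sum_{u\le t}\big(\mathrm{OPT}^{\rm rel}-f(z_u)\big)+\rho\sum_{u\le t}h_j(z_u)\le\rho R\qquad(j=0,\dots,J),\tag{15}$$

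and $|\sum_{u\le t}(D_{u,j}-c_j(z_u))|\le R$ for all $j\in[J]$.

*Proof.* Let $q^\star$ and $\boldsymbol\lambda^\star$ attain the two sides of (7) for the score $\mathbf g$ of Sec. V-C, with common value $g^\star$. Assumption 2 gives $g^\star\ge\mathrm{OPT}^{\rm rel}/(2\rho)-1/T$. Let $n_k=2^k$, let $w_k$ be the width returned by block $k$, and put $W_k=\mathbb E_{q^\star}w_k$, with $w_0=1$.

*1) Joint Event:* For the analysis, complete the last block. There are then at most $3T$ rounds, and every block has $n_k\le T$. We require the following:

- the preceding output is valid at each arriving request;
- Lemma 1(ii) holds in every block;
- the Azuma bound in Step 2 holds for every prefix of every pass;
- the Azuma bound in Step 3 holds for every pass.

Each of these four families fails with probability at most $3T\delta_0$. The claimed bounds on $D_{u,j}-c_j(z_u)$ follow from Azuma's inequality and fail with probability at most $T\delta_0$.

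*2) Lower Bound in a Pass:* In pass $\iota$ of block $k$, validity gives $g_j-2w_{k-1}\le\underline g_j\le g_j$ at every arriving request. For a prefix of length $t$,

$$
\begin{aligned}
\min_j\sum_{u\le t}g_j(z_u)
&\overset{(a)}\ge\sum_{u\le t}\big[\langle\boldsymbol\lambda_u,\underline{\mathbf g}(z_u)\rangle+12\omega_u(z_u)\big]-O(r(n_k))\\
&\overset{(b)}\ge\sum_{u\le t}\big[\langle\boldsymbol\lambda_u,\mathbf g\rangle-2w_{k-1}+12\omega_u\big](s_u,q^\star)-O(r(n_k))\\
&\overset{(c)}\ge t\big[g^\star-2W_{k-1}+12\,\mathbb E_{q^\star}w^{(\iota)}\big]-O(r(n_k)).
\end{aligned}\tag{16}
$$

Step (a) uses validity, (3), and Lemma 1(ii). Step (b) uses (4) and validity. Step (c) uses Azuma's inequality, the predictability of $\boldsymbol\lambda_u$ and $\omega_u$, and $\omega_u\ge w^{(\iota)}$.

*3) Width Recursion:* Over a complete pass, Azuma's inequality gives

$$\min_j\sum_ug_j(z_u)\le\sum_u\max_{x\in\mathcal X_0}\langle\boldsymbol\lambda^\star,\mathbf g(s_u,x)\rangle\le n_kg^\star+O(r(n_k)).$$

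Comparison with (16) yields $\mathbb E_{q^\star}w^{(\iota)}\le W_{k-1}/6+O(r(n_k)/n_k)$. Since $w_k=2w^{(1)}+w^{(2)}$,

$$n_kW_k\le n_{k-1}W_{k-1}+O(r(n_k)).$$

As $r(2n)\ge\sqrt2\,r(n)$, it follows that $n_kW_k=O(r(n_k))$.

*4) Summation:* By (16), every prefix of length $t$ of a pass in block $k$ has $\sum_ug_j(z_u)\ge tg^\star-O(r(n_k))$ for all $j$. These errors sum to $O(r(T))$ over the stage. Multiply by $2\rho$ and use the lower bound on $g^\star$. This gives (15) for a large enough $\alpha_2$. ∎

### B. Proof of Theorem 3

Each stage starts at a stopping time and uses fresh data, and there are at most $T$ stages. Lemma 5 therefore holds in all of them with probability at least $1-13T^2\delta_0\ge1-\delta/2$.

*1) Regret:* When stage $l$ ends, some $j$ has $\sum h_j(z_u)\ge3R$ over that stage. By (15), its regret is at most $-2\cdot2^lR$. By (15) with $j=0$, any prefix of stage $l$ has regret at most $2^lR$. At any round $t$ of stage $l$,

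$$\mathrm{Reg}^{\rm rel}(t)\le2^lR-2R\sum_{l'<l}2^{l'}=(2-2^l)R\le R.$$

*2) Violation:* Since $\mathrm{Reg}^{\rm rel}(t)\ge-T$ and $R\ge1$, the same inequality gives $2^l\le T+2$. Within a stage, the sum of $D_{u,j}-C_j/T$ never exceeds $4R+1$, and the sum of $h_j(z_u)$ never exceeds $6R$. Summing over stages gives

$$\sum_{u\le t}h_j(z_u)\le V,\qquad\sum_{u\le t}D_{u,j}\le tC_j/T+V.\tag{17}$$

Dividing the first inequality by $C_j$ completes the proof. ∎

### C. Proof of Corollary 2

*1) Part (i):* Let $t_0=\lceil T(1-(V+1)/C_{\min})\rceil$. The claim is trivial if $t_0\le0$. Otherwise, couple the original and relaxed systems through the same randomness.

By (17), after $t\le t_0-1$ rounds the relaxed run has consumed at most $C_j-1$ of each resource $j$. The two runs therefore agree through round $t_0$. Theorem 3 and one more application of Azuma's inequality give $\mathrm{Rew}\ge t_0\,\mathrm{OPT}^{\rm rel}-2R$ with probability at least $1-\delta$. This proves (i).

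*2) Part (ii):* Fix any policy under (2). Call a round *open* if every resource in $\Gamma(s_t)$ has at least one unit left. By Assumption 3, at most $aJ$ admissions occur in the other rounds.

Let $x'_t=x_t$ in open rounds and $x'_t=x_\varnothing$ otherwise. Let $q(\cdot\mid s)$ be the time average of the conditional laws of $x'_t$ given $s_t=s$. Then

$$T\,\mathbb E_qc_j=\mathbb E\sum_{t\text{ open}}U_{t,j}\le C_j,\qquad T\,\mathbb E_qf\ge\mathbb E[\mathrm{Rew}]-aJ.$$

Hence $\mathrm{OPT}\le T\,\mathrm{OPT}^{\rm rel}+aJ$. Moreover, $f\le p\le a\sum_jc_j$ implies $T\,\mathrm{OPT}^{\rm rel}\le aJC_{\max}$. Substituting both bounds into (i) and taking expectations proves (ii). ∎
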